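# Following states near the dynamical temperature in Ising and spherical spin glass models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A glassy state prepared at temperature $T_e$ is said to exist at temperature $T_a$ when the Franz–Parisi potential has a local minimum at positive overlap. We study the boundary $T_e=T_{\rm sp}(T_a)$ of this region in mixed $p$-spin models with $p\ge3$, rigorously and with no restriction on replica symmetry breaking. The boundary never passes the dynamical temperature $T_d$. In every Ising model it lies strictly below $T_d$ at every $T_a\ne T_d$, by an amount at least quadratic near $T_d$. Full replica symmetry breaking therefore does not prevent states from vanishing. In non-pure spherical models with a nondegenerate dynamical transition, the sign of one curvature decides whether the reentrance on cooling is quartic, with an explicit coefficient, or absent near $T_d$. We exhibit non-pure spherical models with no reentrance at any $T_a<T_d$.

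## 1. Introduction

Below the dynamical temperature $T_d$, the Gibbs measure of a mean-field glass is shared among many metastable states. Those at equilibrium just below $T_d$ are of special interest, because a slow annealing is expected to be trapped in them. Their evolution in temperature is described by a secondary minimum of the Franz–Parisi potential [1, 2]. Equivalently, it is described by the ferromagnetic solution of a biased model [3].

Sun, Crisanti, Krzakala, Leuzzi and Zdeborová [4] found that in the spherical $3+4$ model this minimum disappears on cooling, because the ferromagnetic spinodal is reentrant. In Ising models the replica symmetric (RS) and one-step (1RSB) solutions are lost in the same way. Ref. [4] left open whether full replica symmetry breaking restores them. The loss of the solution is also one of the puzzles discussed by Folena, Franz and Ricci-Tersenghi [5].

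We ask what property of a model decides the fate of these states, and how far a state prepared at $T_d-\varepsilon$ can be followed. Both answers come from an exact factorization of the distance between the spinodal and $T_d$. One factor compares the response of a spin with the Bayes-optimal response, and is trivial for spherical spins. Another measures the mixing of different $p$, and is trivial for pure models. They produce two kinds of reentrance, with different exponents. Replica symmetry breaking can remove the spherical kind, but never the Ising kind.

The closest earlier work on the Ising spinodal is that of Gillin, Nishimori and Sherrington [6]. They reduced the biased model to a model in a field, as we shall, and located the spinodal numerically in the RS and 1RSB approximations. Nishimori's inequality [7] constrains a different line, the equilibrium ferromagnetic boundary. For pure Ising models, the reentrance of that line near the triple point was recently computed by Nishimori [8] and proved with computer assistance by Pei [9]. These results compare global free energies and do not exclude a metastable minimum. The inequalities behind our factorization are static analogues of those used to prove the optimality of Bayesian message passing [10]. See [11] for related numerical observations at the 1RSB level.

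Section 2 defines the models and recalls their solution. Section 3 derives the factorization. Section 4 treats the Ising and spherical cases in turn. Two auxiliary lemmas are proved in the Appendix.

## 2. Models and their thermodynamics

Let $\xi(t)=\sum_{p\ge3}c_pt^p$, with $c_p\ge0$ not all zero and with radius of convergence larger than one. The model is *pure* if only one $c_p$ is nonzero. Let $\nu$ be the uniform probability on $\{-1,1\}^N$ or on the sphere of radius $\sqrt N$. The energy is $-H_N$, where $H_N$ is a centered Gaussian field with covariance $N\xi(\sigma\cdot\sigma'/N)$. We write $\beta=1/T_a$, and $Z,Z'$ denote independent standard Gaussians. Define

$$P(h)=\lim_{N\to\infty}\frac1{\beta N}\log\int e^{\beta H_N(\sigma)+\beta h\sum_i\sigma_i}\,d\nu .$$

This almost sure limit is given by a minimum over probability measures $\mu$ on $[0,1]$. We put

$$\zeta(t)=\mu([0,t]),\qquad q=\min\operatorname{supp}\mu .$$

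The function $P$ is even and convex. It is touched from above at each $h$ by the smooth function obtained by freezing the minimizer. Hence $P$ is $C^1$, and the magnetization $M(h)=P'(h)$ can be computed at fixed $\mu$. It tends to $1$ as $h\to\infty$, and the formulas below give $0<M(h)<1$ for $h>0$.

### 2.1. Ising spins

Let $\Phi$ solve

$$\Phi_t+\tfrac12\beta^2\xi''(t)\,(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad\Phi(1,x)=\log\cosh x .$$

It is even in $x$, with $|\Phi_x|<1$, $0<\Phi_{xx}\le1$ and bounded higher $x$-derivatives. The Parisi formula [12] is

$$\beta P(h)=\min_\mu\Big[\Phi(0,\beta h)-\tfrac12\beta^2\int_0^1t\,\xi''\zeta\,dt\Big],$$

and the minimizer is unique [13]. Set

$$dX_t=\beta^2\xi''\zeta\,\Phi_x(t,X_t)\,dt+\beta\sqrt{\xi''}\,dW_t,\qquad X_0=\beta h,\qquad\Gamma(t)=\mathbb E\,\Phi_x(t,X_t)^2 .$$

We use two published facts.

- A measure is optimal if and only if it is supported on the maximizers of $t\mapsto\int_0^t\xi''(u)(\Gamma(u)-u)\,du$. In that case $\Gamma(t)=t$ on its support, and $0<q<1$ if $h>0$ [14, Proposition 1.1 and Lemmas 3.8–3.9].
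- The optimal measure satisfies $\beta\int_0^1\xi'\zeta\,dt\le\sqrt{2\xi(1)\log2}$, since the left side is the limiting Gibbs average of $H_N/N$ [15].

By Itô's formula, $\Phi_x(t,X_t)$ is a martingale, $\Gamma'=\beta^2\xi''\,\mathbb E\Phi_{xx}^2$, and $(\mathbb E\Phi_{xx})'=-\zeta\Gamma'$. Write $f=\Phi_x(q,\cdot)$ and $X=X_q=\beta h+\beta\sqrt{\xi'(q)}\,Z$. At the optimum,

$$M(h)=\mathbb Ef(X),\qquad q=\mathbb Ef(X)^2. \tag{1}$$

Integrating the last Itô identity gives $\mathbb Ef'(X)=1-\int\Gamma\,d\mu=\int_0^1\zeta$. Since $\xi'$ and $\zeta$ both increase, $\int\xi'\zeta\ge\xi(1)\int\zeta$. Therefore

$$\beta\,\mathbb Ef'(X)\le K_0:=\sqrt{2\log2/\xi(1)}. \tag{2}$$

For $\mu=\delta_q$ we have $f=\tanh$. In this case $\Gamma$ is convex on $[0,q]$, where $\Phi_{xx}(t,X_t)$ is a martingale. So $\delta_q$ is optimal as soon as

$$\Gamma(q)=q,\qquad\Gamma(t)\le t\quad\text{for }t\ge q. \tag{3}$$

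For $t\ge q$ and $v=\beta^2(\xi'(t)-\xi'(q))$, this $\Gamma$ is explicit:

$$\Gamma(t)=e^{-v/2}\,\mathbb E\,\frac{\tanh^2(X+\sqrt vZ')\cosh(X+\sqrt vZ')}{\cosh X}. \tag{4}$$

### 2.2. Spherical spins

Let $D(t)=\beta\int_t^1\zeta$. These are the concave nonincreasing functions with $D(1)=0$ and slope at least $-\beta$. The Crisanti–Sommers formula [16] is

$$P(h)=\frac12\min_\mu\Big[h^2D(0)+\int_0^1\Big(\xi''D+\frac1D-\frac1{\beta(1-t)}\Big)dt\Big].$$

The functional is lower semicontinuous and has a unique minimizer, supported away from $1$. Put

$$F(t)=h^2+\xi'(t)-\int_0^tD^{-2},\qquad\rho=(\xi'')^{-1/2},$$

so that $F'=\rho^{-2}-D^{-2}$. A measure is optimal if and only if it is supported on the maximizers of $t\mapsto\int_0^tF$ [17, Theorem 1.1].

For $h>0$ we have $F(0)>0$, so $q>0$. Thus $F=0$ and $D\le\rho$ on the support. In particular,

$$M(h)=hD(q),\qquad q=D(q)^2\,\big(h^2+\xi'(q)\big). \tag{5}$$

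For any $\mu$, the function $F$ is strictly convex on $[0,q]$. When testing a candidate, the conditions $F(q)=0$ and $D(q)\le\rho(q)$ therefore already give $F>0$ on $[0,q)$.

### 2.3. The dynamical temperature

Let $\psi(s)=s/(1+s)$ for spherical spins and $\psi(s)=\mathbb E\tanh(s+\sqrt sZ)$ for Ising spins. The density of $Y=s+\sqrt sZ$ is $e^{y-s/2}$ times that of $\sqrt sZ$. Hence

$$\mathbb E\varphi(Y)=\begin{cases}\mathbb E[\varphi(Y)\tanh Y],&\varphi\text{ odd},\\ e^{-s/2}\,\mathbb E[\varphi(\sqrt sZ)\cosh(\sqrt sZ)],&\varphi\text{ even}.\end{cases} \tag{6}$$

For Ising spins this gives $\psi(s)=\mathbb E\tanh^2Y$. It also reduces (4) to $\Gamma(t)=\psi(\beta^2\xi'(t))$ when $h=\beta\xi'(q)$. The formula for $\Gamma'$ then gives $\psi'(s)=\mathbb E\operatorname{sech}^4Y$.

In both cases $\psi$ increases from $0$ to $1$, and $\psi(s)\sim s$ at $0$. The dynamical temperature $T_d=1/\beta_d$ is the highest temperature at which $r=\psi(\xi'(r)/T^2)$ has a positive solution:

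$$T_d^2=\max_{0<r<1}\frac{\xi'(r)}{\psi^{-1}(r)}. \tag{7}$$

The ratio tends to zero at both ends. We call the transition *nondegenerate* if the maximum is attained at a single point $q_d$, with nonzero second derivative.

For any maximizer $q_d$, put $h_d=\beta_d\xi'(q_d)$. At $(\beta_d,h_d)$ the measure $\delta_{q_d}$ is optimal, and $M(h_d)=q_d$. Indeed, for $t\ge q_d$ the functions $\Gamma$ and $F$ become

$$\Gamma_0(t)=\psi(\beta_d^2\xi'(t))\le t,\qquad F_0(t)=\xi'(t)-\frac{T_d^2\,t}{1-t}\le0, \tag{8}$$

with equality at $q_d$. Under nondegeneracy the inequalities are strict for $t>q_d$, and $\Gamma_0''(q_d)<0$, respectively $F_0''(q_d)<0$.

The same functions test $\delta_0$ at zero field. The integrals to be maximized are negative for $t>0$, and remain so for $\beta$ slightly above $\beta_d$. The Kauzmann temperature therefore satisfies $T_K<T_d$.

## 3. Equations for the spinodal

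As in [3, 4], we plant the reference configuration $(1,\dots,1)$ at temperature $T_e$. This adds $N\xi(m(\sigma))/T_e$ to $H_N$, where $m(\sigma)=N^{-1}\sum_i\sigma_i$. Our statements concern this planted model, which represents an equilibrium reference configuration when $T_e>T_K$. The Franz–Parisi potential is

$$V(m)=-\frac{\xi(m)}{T_e}-\lim_{\delta\downarrow0}\lim_{N\to\infty}\frac1{\beta N}\log\int_{|m(\sigma)-m|<\delta}e^{\beta H_N}\,d\nu .$$

Since $P$ is differentiable, the Gärtner–Ellis theorem gives $V=P^*-\xi/T_e$ on $(-1,1)$, where $P^*(m)=\sup_h[hm-P(h)]$. Define

$$\Theta(h)=\frac{\xi'(M(h))}{h},\qquad T_{\rm sp}(T_a)=\sup_{h>0}\Theta(h).$$

**Lemma 1.** *If $T_e>T_{\rm sp}(T_a)$, then $V$ is strictly increasing on $[0,1)$. If $T_e<T_{\rm sp}(T_a)$, then $V$ has a local minimum in $(0,1)$.*

*Proof.* The subgradients of $P^*$ at $m$ are the fields $h$ with $M(h)=m$. In the first case they all exceed $\xi'(m)/T_e$ when $m>0$. In the second case $V$ has a negative left derivative at some $m>0$. It increases near $m=1$, where the subgradients diverge, so it has a local minimum in $[m,1)$. ∎

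Fix $h>0$, let $m=M(h)$, and set

$$s=\frac{h^2}{\xi'(q)},\qquad r=\frac{m^2}{q}.$$

Here $s$ is the signal-to-noise ratio of the local field at the root of the tree of substates. The number $r$ is interpreted as the squared cosine between their barycenter and the reference configuration.

**Proposition 2.** *For every $T_a>0$ and $h>0$,*

$$\Big(\frac{T_d}{\Theta(h)}\Big)^2=\underbrace{\frac{s}{\psi^{-1}(r)}}_{A}\cdot\underbrace{\frac{T_d^2\,\psi^{-1}(r)}{\xi'(r)}}_{B}\cdot\underbrace{\frac{\xi'(q)\,\xi'(r)}{\xi'(\sqrt{qr})^2}}_{C}, \tag{9}$$

*and $A,B,C\ge1$. We have $C=1$ if and only if the model is pure or $q=r$. For spherical spins $A=1$. For Ising spins, with $\alpha=m/q$ and $\kappa=h/(\beta\xi'(q))$,*

$$\psi(s)-r=\mathbb E\big[\tanh(\kappa X)-\alpha f(X)\big]^2. \tag{10}$$

*Proof.* Identity (9) follows from $h^2=s\xi'(q)$ and $m=\sqrt{qr}$. Definition (7) gives $B\ge1$. The claims about $C$ are the Cauchy–Schwarz inequality for $\sum_p pc_p(qr)^{(p-1)/2}$ and its equality case.

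For spherical spins, (5) gives $r=h^2/(h^2+\xi'(q))=\psi(s)$.

For Ising spins, $\kappa X=s+\sqrt sZ$ and $f$ is odd. By (1) and (6), $\mathbb E[f(X)\tanh(\kappa X)]=m$. The right side of (10) is then $\psi(s)-2\alpha m+\alpha^2q=\psi(s)-r$. Hence $A\ge1$. ∎

Since $\Theta(h_d)=T_d$ when $T_a=T_d$, we obtain a metastable counterpart of Nishimori's inequality.

**Theorem 1.** *For every $\xi$ as in Section 2, with Ising or spherical spins, $T_{\rm sp}(T_a)\le T_d$ for all $T_a>0$. Equality holds at $T_a=T_d$.*

Thus cooling cannot create a minimum around a configuration prepared above $T_d$. In particular, the memory reported in [5] for initial temperatures above $T_d$ does not correspond to a local minimum of $V$ at any level of replica symmetry breaking.

## 4. Results and discussion

### 4.1. Vanishing of states in Ising models

**Theorem 2.** *Consider Ising spins and any $\xi$ as in Section 2.*

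*(a) There is $c>0$ such that, for all $T_a>0$,*

$$T_d-T_{\rm sp}(T_a)\ge c\,\min\{(T_a-T_d)^2,1\}.$$

*(b) If the transition is nondegenerate, there is $K<\infty$ such that $T_d-T_{\rm sp}(T_a)\le K(T_a-T_d)^2$. This applies to every pure model with $p\ge3$.*

For small $\varepsilon$, a state prepared at $T_d-\varepsilon$ therefore vanishes after a temperature change of order at most $\sqrt\varepsilon$. This answers the Ising question of [4]: the reentrance persists in the exact solution, uniformly as $T_a\to0$.

The mechanism is visible in (10). To avoid reentrance, $f$ would have to be proportional to $\tanh(\kappa x)$ for some $\kappa\ne1$. The function $f$ depends on a whole measure $\mu$, but no choice of $\mu$ changes its rate of saturation. The next lemma, proved in the Appendix, makes this quantitative.

**Lemma 3.** *Let $f=\Phi_x(q,\cdot)$ for an arbitrary measure $\mu$.*

*(i) For $y\ge0$ and $0<\gamma\le\beta$,*

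$$0\le1-f(\beta y)\le2e^{2\gamma^2\xi'(1)}e^{-2\gamma y}.$$

*(ii) For every $K>1$ there are $R,c>0$, depending only on $K$ and $\xi$, such that for $\beta\le K$ and $\alpha,\kappa\in[1/K,K]$,*

$$\int_0^R|\tanh(\kappa x)-\alpha f(x)|\,dx\ge c\,\big(|\alpha-1|+|\kappa-1|\big).$$

*Proof of Theorem 2(a).* If the claim fails, there is a sequence of pairs $(T_a,h)$, with $T_a\ne T_d$, along which

$$0\le\varepsilon:=T_d-\Theta(h)=o\big(\min\{(T_a-T_d)^2,1\}\big). \tag{11}$$

By Proposition 2, each of $A,B,C$ is $1+O(\varepsilon)$. Hence $r$ stays in a compact subset of $(0,1)$, and $s=A\psi^{-1}(r)$ stays in a compact subset of $(0,\infty)$. By (10),

$$\mathbb E\big[\tanh(\kappa X)-\alpha f(X)\big]^2=\psi(s)-\psi(s/A)=O(\varepsilon). \tag{12}$$

Also $m=\Phi_x(0,\beta h)\le\beta h$. So $\Theta(h)\le\beta\xi'(1)$, and $\beta$ is bounded away from zero.

We next bound $q$ from below. By (12), $\mathbb E[Z\tanh(\kappa X)]$ and $\alpha\,\mathbb E[Zf(X)]$ differ by $O(\sqrt\varepsilon)$. Gaussian integration by parts, (2) and $\alpha=\sqrt{r/q}\le q^{-1/2}$ give

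$$\sqrt s\,(1-\psi(s))-O(\sqrt\varepsilon)\le\alpha\sqrt{\xi'(q)}\;\beta\,\mathbb Ef'(X)\le K_0\sqrt{\xi'(q)/q}.$$

Since $\xi'(q)=O(q^2)$, the overlap $q$ is bounded away from zero. Consequently $h$, $\alpha$ and $k:=\beta\kappa=h/\xi'(q)$ stay in compact subsets of $(0,\infty)$.

Pass to a subsequence on which $q,h,\alpha,k$ converge and $\beta\to\beta_\infty\in(0,\infty]$. The Gaussian $X/\beta$ has a nondegenerate limit. Thus (12) implies

$$f(\beta y)\longrightarrow\alpha_\infty^{-1}\tanh(k_\infty y)\quad\text{in }L^2_{\rm loc}(dy).$$

The limit obeys the bounds of Lemma 3(i) for every $\gamma<\beta_\infty$. Letting $y\to\infty$ gives $\alpha_\infty=1$ and $k_\infty\ge\gamma$. Hence $\beta_\infty\le k_\infty<\infty$.

Now Lemma 3(ii) applies, and the density of $X$ is bounded below on $[0,R]$. With (12), this gives $|\alpha-1|+|\kappa-1|=O(\sqrt\varepsilon)$. Therefore

$$T_d-\varepsilon=\frac{\xi'(m)}h=T_a\,\frac{\xi'(\alpha q)}{\kappa\,\xi'(q)}=T_a+O(\sqrt\varepsilon).$$

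So $(T_a-T_d)^2=O(\varepsilon)$, which contradicts (11). ∎

*Proof of Theorem 2(b).* It suffices to treat $\beta$ near $\beta_d$. Consider the RS equation $q=\mathbb E\tanh^2X$, and put

$$\Lambda=\Gamma'(q)=\beta^2\xi''(q)\,\mathbb E\operatorname{sech}^4X .$$

At $(\beta_d,h_d,q_d)$ we have $\Lambda=\Gamma_0'(q_d)=1$. There, the $q$-derivative of $\mathbb E\tanh^2X$ is

$$\Lambda-2\beta^2\xi''(q)\,\mathbb E[\tanh^2X\operatorname{sech}^2X]<1 .$$

So the RS values of $q$, $\Lambda$ and $\Theta$ are smooth functions of $(\beta,h)$ near $(\beta_d,h_d)$.

Along the curve $\beta^2=\psi^{-1}(t)/\xi'(t)$, $h=\beta\xi'(t)$, the RS solution is $q=t$. At $t=q_d$ this curve has $d\beta/dt=0$, $dh/dt>0$ and $d\Lambda/dt=\Gamma_0''(q_d)<0$. Hence $\partial_h\Lambda<0$. For a large constant $K_1$, the choice $h=h_d+K_1|\beta-\beta_d|$ then gives $\Lambda\le1$.

By (4), $\Gamma$ is $C^2$-close to $\Gamma_0$ on $[q,1]$. It is thus concave near $q_d$, and below the diagonal on the rest of that interval. Together with $\Gamma(q)=q$ and $\Gamma'(q)\le1$, this proves (3). The RS solution is therefore exact at this field.

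The proof of Proposition 2 used only (1) and the oddness of $f$, so it applies to every RS solution, stable or not. The smooth function $\Theta_{\rm RS}(\beta,h)$ thus has a maximum, equal to $T_d$, at $(\beta_d,h_d)$. At our field it follows that $\Theta\ge T_d-O((\beta-\beta_d)^2)$. Nondegeneracy of the pure models is Lemma 4 in the Appendix. ∎

### 4.2. The spinodal of spherical models

In a pure spherical model $A=C=1$, and one recovers the classical fact that the threshold states survive cooling [1, 2]. Given $\beta\ge\beta_d$, choose $q\ge q_d$ with $\rho(q)=\beta(1-q)$, and take $h^2=q\xi''(q)-\xi'(q)$. Since $\rho(t)/(1-t)$ increases on $[q_d,1)$, the measure $\delta_q$ is optimal. It has $r=(p-2)/(p-1)=q_d$, so $\Theta=T_d$.

For the other models, set

$$\lambda=-T_d\,\rho'(q_d),\qquad\tau=\log(T_d/T_a).$$

The number $\lambda$ is the usual mode-coupling exponent parameter.

**Theorem 3.** *Consider a non-pure spherical model with a nondegenerate transition. Then $\frac12<\lambda<1$, and the following hold.*

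*(a) On heating, as $T_a\downarrow T_d$,*

$$\log\frac{T_d}{T_{\rm sp}(T_a)}\sim\frac{2\lambda-1}{2q_d}\,\tau^2 .$$

*(b) If $\rho''(q_d)>0$, then on cooling, as $T_a\uparrow T_d$,*

$$\log\frac{T_d}{T_{\rm sp}(T_a)}\sim\frac{T_d^2(1-q_d)^2\rho''(q_d)^2}{288\,q_d\,\lambda(1-\lambda)^4}\,\tau^4 .$$

*If $\rho''>0$ on all of $[q_d,1]$, then $T_{\rm sp}(T_a)<T_d$ for every $T_a\ne T_d$.*

*(c) If $\rho''(q_d)<0$, then $T_{\rm sp}=T_d$ on an interval $[T_d-\delta,T_d]$ with $\delta>0$. If $\rho''\le0$ on all of $[q_d,1]$, then $T_{\rm sp}=T_d$ on $(0,T_d]$.*

*Proof.* We begin with expansions common to all parts. From (8),

$$\xi'(q_d)=\frac{T_d^2q_d}{1-q_d},\qquad\rho(q_d)=\beta_d(1-q_d),\qquad F_0''(q_d)=-\frac{2\beta_d(1-\lambda)}{\rho(q_d)^3}.$$

Thus $\lambda<1$. Put $g=q_d/(1-q_d)$ and $w=g^2/q_d$. The function $u\mapsto\log\xi'(e^u)$ has first two derivatives $1/(1-q_d)$ and $w(2\lambda-1)$ at $u=\log q_d$. The second derivative is a variance of $p$, which is positive in a non-pure model. So $\lambda>\frac12$.

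If $\Theta(h)\to T_d$, then $B\to1$ and hence $r\to q_d$. The factor $C$ extends continuously to $q=0$. Its value there is $\xi'(r)/(pc_pr^{p-1})>1$, where $p$ is the lowest degree in $\xi$. So $C\to1$ forces $q\to q_d$ as well.

By (5),

$$D(q)^2=\frac{q(1-r)}{\xi'(q)},\qquad h^2=\frac{r\,\xi'(q)}{1-r}. \tag{13}$$

Introduce the coordinates

$$a=\log\frac r{q_d},\qquad b=\log\frac qr,\qquad z=(2\lambda-1)b-2(1-\lambda)a,$$

and write $O_j$ for $O((|a|+|b|)^j)$. Taylor expansion of $\log B$ and $\log C$ gives

$$\begin{aligned}\log\frac{T_d}{\Theta}&=\frac w2\Big[(1-\lambda)a^2+\frac{2\lambda-1}4\,b^2\Big]+O_3\\&=\frac w{8\lambda}\Big[z^2+(2\lambda-1)(1-\lambda)(2a+b)^2\Big]+O_3 .\end{aligned} \tag{14}$$

Expansion of (13) gives

$$2\log\frac{D(q)}{\rho(q)}=gz+O_2,\qquad2\log\frac{D(q)}{\beta_d(1-q)}=gb+O_2,\qquad2\log\frac h{h_d}=\frac{2a+b}{1-q_d}+O_2. \tag{15}$$

We shall also use the following observation.

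$(*)$ Suppose that $(\beta,t_1)$ is close to $(\beta_d,q_d)$ and that $D(t)=\beta(1-t)$ on $[t_1,1]$. If $F(t_1)=0$ and $D(t_1)\le\rho(t_1)$, then $F\le0$ on $[t_1,1)$.

Indeed, on this interval $F(t)$ equals $\xi'(t)-T_a^2t/(1-t)$ plus a small constant. By comparison with $F_0$, it is concave near $q_d$ and negative on the rest of the interval. Moreover $F(t_1)=0$ and $F'(t_1)\le0$.

*Part (a).* Take $a=0$ and a small $b<0$. Define $h$ and $D(q)$ by (13), and set $\beta=D(q)/(1-q)$. By (15), $D(q)<\rho(q)$ and $\tau=gb/2+O(b^2)$, so every small $\tau<0$ is obtained. By $(*)$ the measure $\delta_q$ is optimal, and (14) gives the stated value.

Conversely, any field with at least as large a value of $\Theta$ has $a,b=O(\tau)$, by (14). Every measure satisfies $D(q)\le\beta(1-q)$, so (15) gives $gb/2\le\tau+O(\tau^2)$. Inserting this in the first line of (14) gives the matching bound.

*Part (b).* We first recall the counting argument of [16, 17], also given in the Appendix of [4]. If $t<t'$ lie in the support, then $F(t)=F(t')=\int_t^{t'}F=0$. Hence $F$ vanishes somewhere in between, and $D-\rho$ has two zeros in $(t,t')$. On an interval where $\rho''>0$, the function $D-\rho$ is strictly concave, so it has at most two zeros.

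As $(\beta,h)\to(\beta_d,h_d)$, the support of $\mu$ shrinks to $\{q_d\}$. To see this, note that lower semicontinuity and uniqueness give $\mu\to\delta_{q_d}$ weakly. Hence $F$ converges locally uniformly on $[0,1)$. It is negative on a fixed neighborhood of $1$, because $D\le\beta(1-t)$. The limit of $\int_0^tF$ has $q_d$ as its only maximizer, which proves the claim.

Near $(\beta_d,h_d)$, the measure therefore has either one atom, or two atoms $q$ and $q_1=q+\Delta$.

In the second case $D$ is affine on $[q,q_1]$ and meets $\rho$ twice. On this interval, then, $D-\rho=O(\Delta^2)$ and

$$F'=2\rho(q)^{-3}(D-\rho)+O(\Delta^3).$$

The function $F'$ is orthogonal to $1$ and $t$ on $[q,q_1]$. This determines the affine part of $D-\rho$. With $\bar t$ the midpoint,

$$D(t)-\rho(t)=-\tfrac12\rho''(q)\Big[(t-\bar t)^2-\frac{\Delta^2}{12}\Big]+O(\Delta^3).$$

We evaluate this at $q$ using (15), and at $q_1$ using $D(q_1)=\beta(1-q_1)$:

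$$gz+O_2=-\Big(\frac{\rho''(q_d)}{6\rho(q_d)}+o(1)\Big)\Delta^2,\qquad\tau=\Big(\frac{1-\lambda}{1-q_d}+o(1)\Big)(q_1-q_d)+O(\Delta^2). \tag{16}$$

Now take $h=h_d$ and let $\tau\downarrow0$. Then $q,r\to q_d$. The last relation in (15) gives $a=-b/2+O(b^2)$, so $z=\lambda b+O(b^2)$. The inequality $D(q)\le\rho(q)$ forces $b\le0$. A single atom would give $\tau=gb/2+O(b^2)\le0$, so there are two atoms.

By (16), $a,b=O(\Delta^2)$, and so $q_1-q_d=\Delta+O(\Delta^2)$. Consequently

$$\Delta\sim\frac{1-q_d}{1-\lambda}\,\tau,\qquad z\sim-\frac{T_d(1-q_d)\rho''(q_d)}{6g(1-\lambda)^2}\,\tau^2. \tag{17}$$

By (14), $\log(T_d/\Theta)\sim wz^2/(8\lambda)$, which is the stated value.

Any field with at least as large a value of $\Theta$ has $a,b=O(\tau^2)$, and hence $h\to h_d$. A single atom would give $\tau=O(\tau^2)$, which is impossible. Thus (16) holds with $q_1-q_d=\Delta+O(\tau^2)$, and (17) follows again. The second line of (14) gives the matching bound.

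For the global statement, suppose that $T_{\rm sp}(T_a)=T_d$. Along a maximizing sequence of fields, $q,r\to q_d$, so $h\to h_d$ by (13). Continuity of $M$ gives $\Theta(h_d)=T_d$. At this field $q=r=q_d$, and so $D(q_d)=\rho(q_d)$. A second support point would give three zeros of $D-\rho$ in $[q_d,1]$, which is impossible. Hence $\mu=\delta_{q_d}$ and $\beta(1-q_d)=\rho(q_d)$. This says $\beta=\beta_d$.

*Part (c).* We use the familiar form $D=\rho$ of a continuous solution [18]. Take $h=h_d$, $t_1\in[q_d,1)$ and $\beta=\rho(t_1)/(1-t_1)$. Set

$$D(t)=\begin{cases}\rho(q_d),&0\le t\le q_d,\\ \rho(t),&q_d\le t\le t_1,\\ \beta(1-t),&t_1\le t\le1.\end{cases}$$

This is admissible if $\rho$ is concave on $[q_d,t_1]$ and $-\rho'(t_1)<\beta$. The last inequality also says that $\beta$ increases with $t_1$. We have $F>0$ on $[0,q_d)$ and $F=0$ on $[q_d,t_1]$. So an admissible $D$ is optimal if $F\le0$ on $[t_1,1)$.

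If $\rho''(q_d)<0$, all these conditions hold for $t_1$ near $q_d$, by $\lambda<1$ and $(*)$.

If $\rho$ is concave on $[q_d,1]$, they hold for every $t_1$. Indeed, $0<\rho(1)\le\rho(t_1)+(1-t_1)\rho'(t_1)$ gives the slope condition. Concavity also gives $\rho(t)\ge\beta(1-t)$ on $[t_1,1]$, so $F'\le0$ there. As $t_1\to1$, we have $\beta\to\infty$.

In both cases $M(h_d)=h_d\,\rho(q_d)=q_d$, and hence $\Theta(h_d)=T_d$. Theorem 1 finishes the proof. ∎

### 4.3. Examples

*The $3+4$ model.* For $\xi=(t^3+t^4)/2$, the transition is nondegenerate and $\rho''>0$ on $(0,1]$. One finds $q_d=(1+\sqrt{37})/12$ and $\lambda\approx0.535$. The coefficients in Theorem 3(a) and (b) are approximately $0.059$ and $0.084$.

A state prepared at $T_d-\varepsilon$ can thus be heated by order $\varepsilon^{1/2}$, but cooled by order $\varepsilon^{1/4}$. This is consistent with the strong asymmetry in [4]. There, a state prepared less than $2\times10^{-4}$ below $T_d\approx0.80517$ has melted by $T_a=0.9$, yet survives down to $T_a\approx0.48$.

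*An $s+p$ model with a vertical segment.* Take the $3+9$ model $\xi'(t)=t^2+\theta t^8$, with $\theta=(20/11)^6/26$. The critical points in (7) solve

$$\theta=\frac{2r-1}{r^6(7-8r)},\qquad\tfrac12<r<\tfrac78 .$$

The right side has positive derivative, so the transition is nondegenerate, with $q_d=11/20$. The sign of $\rho''(t)$ is that of $21u^2-14u+1$, where $u=4\theta t^6$. At $q_d$ we have $u=2/13$, and this polynomial equals $-111/169$. The first statement of Theorem 3(c) applies.

*A non-pure model with no reentrance.* Take

$$\xi''(t)=\frac{t^2}{(1-0.9\,t^6)^2},$$

a mixture of $p=4,10,16,\dots$. Then $\rho=t^{-1}-0.9\,t^5$, and $\rho''=2t^{-3}-18t^3<0$ on $[0.7,1]$.

The ratio in (7) increases wherever $\xi'(r)/(r\xi''(r))<1-r$. With $u=0.9\,r^6$,

$$\frac{\xi'(r)}{r\xi''(r)}=(1-u)^2\sum_{j\ge0}\frac{(j+1)u^j}{6j+3}\le\frac{1+2(1-u)^2}9 .$$

This is less than $1/3$ for $r>0$. It is less than $0.3$ for $r\ge2/3$, where $u>0.079$. So every maximizer in (7) exceeds $0.7$.

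Each maximizer is a zero of $\rho(t)-\beta_d(1-t)$. This function is concave on $[0.7,1]$ and positive at $1$. It therefore has only one zero there, and that zero is simple. The transition is nondegenerate, and Theorem 3(c) gives $T_{\rm sp}=T_d$ on $(0,T_d]$.

In this model, $V$ has a secondary minimum for every $T_e<T_d$ and every $0<T_a\le T_d$. The same holds for all sufficiently long polynomial truncations of $\xi$. For these, the bound by $1/3$ is automatic, and the other inequalities are strict on compact intervals.

### 4.4. What remains open

The theorems concern the Franz–Parisi potential, which is the notion of existence used in [4]. A monotone potential does not by itself imply that the dynamics forgets its initial condition. The constant $c$ in Theorem 2 comes from compactness and is not explicit. We have not treated two-body interactions, nor the general cooling asymptotics when $\rho''(q_d)=0$.

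## 5. Conclusion

The factorization (9) separates two reasons why states close to $T_d$ vanish.

In non-pure spherical models with a nondegenerate transition, the threshold state survives only if both the smallest overlap and the magnetization stay at $q_d$. A continuous hierarchy of substates can keep them there. When $\rho''(q_d)>0$, only one step of breaking is available near $T_d$, and it weakens the reentrance from quadratic to quartic.

In Ising models, survival requires in addition that the whole response function of a spin be Bayes-optimal. No solution of the Parisi equation achieves this at a different temperature. The vanishing of Ising states is therefore a property of the exact free energy.

## Appendix

*Proof of Lemma 3(i).* The function $\phi=\Phi_x$ is odd and solves

$$\phi_t+\tfrac12\beta^2\xi''\phi_{xx}=-\beta^2\xi''\zeta\,\phi\,\phi_x .$$

The right side is nonpositive for $x\ge0$. On this half-line, compare $\phi$ with the odd solution of the heat equation having the same terminal value. Both are bounded and vanish at $x=0$. The maximum principle gives

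$$f(\beta y)\ge\mathbb E\tanh\big(\beta(y+\sqrt vZ)\big)\quad\text{for }y\ge0,\qquad v=\xi'(1)-\xi'(q).$$

For every real $x$ and $0<\gamma\le\beta$, we have $1-\tanh(\beta x)\le2e^{-2\gamma x}$. Taking the Gaussian expectation proves (i). ∎

*Proof of Lemma 3(ii).* Define

$$U(t,x)=\Phi(t,x)-\log\cosh x-\tfrac12\beta^2\int_t^1\xi''\zeta .$$

Then $U(1,\cdot)=0$, and

$$U_t+\tfrac12\beta^2\xi''\Big[U_{xx}+\zeta\,(\Phi_x+\tanh x)\,U_x+(1-\zeta)\operatorname{sech}^2x\Big]=0 .$$

By the Feynman–Kac formula,

$$u(x):=U(q,x)=\tfrac12\beta^2\int_q^1\xi''(t)\,(1-\zeta(t))\,\mathbb E\operatorname{sech}^2Y_t^x\,dt .$$

Here $Y^x$ starts from $x$ at time $q$. It has noise $\beta\sqrt{\xi''}\,dW$ and a drift bounded in absolute value by $\beta^2\xi''$. Its total drift and total noise variance are thus at most $K^2\xi'(1)$.

It follows that $\mathbb E\operatorname{sech}^2Y_t^0$ is bounded below, and that $\mathbb E\operatorname{sech}^2Y_t^x=O(e^{-2x})$, uniformly in $t$ and $\mu$. So there is $K_2$, depending only on $K$ and $\xi$, such that

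$$f=\tanh+u',\qquad0\le u(x)\le K_2\,u(0)\,e^{-2x}\quad(x\ge0). \tag{18}$$

Suppose that (ii) fails. There is then a sequence of data, with $\eta_n=|\alpha_n-1|+|\kappa_n-1|>0$, for which the integral over $[0,n]$ is $o(\eta_n)$. Put

$$L_n(x)=\kappa_n^{-1}\log\cosh(\kappa_nx)-\alpha_n\log\cosh x .$$

Integrating from $0$ to a fixed $x\ge0$ gives

$$L_n(x)+\alpha_n\big(u_n(0)-u_n(x)\big)=o(\eta_n). \tag{19}$$

At fixed $x$ we have $L_n(x)=O(\eta_n)$. Choosing $x$ with $K_2e^{-2x}\le\frac12$, we obtain $u_n(0)=O(\eta_n)$ from (18) and (19).

Along a subsequence, $(\alpha_n,\kappa_n)\to(\alpha,\kappa)$, $\alpha_nu_n(0)/\eta_n\to\ell$, and $L_n/\eta_n\to L$ pointwise. By (18) and (19),

$$0\le L(x)+\ell\le K_2\,\ell\,e^{-2x}\qquad(x\ge0). \tag{20}$$

First suppose that $\eta_n\to\eta>0$. Then $\eta L(x)=(1-\alpha)x+O(1)$, so (20) forces $\alpha=1$, and hence $\kappa\ne1$. Since $L+\ell$ vanishes at infinity,

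$$\eta\,(L(x)+\ell)=\kappa^{-1}\log(1+e^{-2\kappa x})-\log(1+e^{-2x}).$$

For $\kappa>1$ this is eventually negative. For $\kappa<1$ it is not $O(e^{-2x})$. Both contradict (20).

Now suppose that $\eta_n\to0$. Then

$$L(x)=k_1(x\tanh x-\log\cosh x)-k_2\log\cosh x,\qquad|k_1|+|k_2|=1 .$$

Boundedness forces $k_2=0$. But then $L(x)+\ell\sim-2k_1xe^{-2x}$ with $|k_1|=1$, which again contradicts (20). ∎

**Lemma 4.** *The transition of the pure Ising $p$-spin model is nondegenerate for every $p\ge3$.*

*Proof.* In the variable $s=\psi^{-1}(r)$, the ratio in (7) is proportional to $\psi(s)^{p-1}/s$. Its critical points solve $\psi/(s\psi')=p-1$. It suffices to show that $\psi/(s\psi')$ has positive derivative.

Let $Y=\sqrt sZ$ and $J(y)=\int_0^y\operatorname{sech}^3$. By (6) and Gaussian integration by parts,

$$\frac{\psi(s)}{s\psi'(s)}=\frac{\mathbb E[\sinh Y\tanh Y]}{\mathbb E[YJ(Y)]}.$$

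This is the average of

$$\omega(y)=\frac{\sinh y}y\cdot\frac{\int_0^y\operatorname{sech}^2}{\int_0^y\operatorname{sech}^3}$$

under the probability density proportional to $yJ(y)e^{-y^2/2s}$ on $y>0$. Both factors of $\omega$ increase strictly, the second because the ratio of its integrands is $\cosh y$. The derivative of the average is therefore $\operatorname{Cov}(\omega,y^2)/(2s^2)>0$. ∎
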